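\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\tr}{\mathop{\mathsf{Tr}}}
\newcommand{\op}{\mathsf{op}}

\title{Aggregation of Affine Estimators by a Change of Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the sharp oracle inequalities, in deviation and in expectation, that Dai, Rigollet, Xia and Zhang \cite{DRXZ14} proved for the $Q$-aggregate of affine estimators. Earlier analyses split the noise into a linear and a quadratic form and bound their exponential moments. We observe that the one moment needed can be computed exactly: it is the reciprocal of the Jacobian of an affine map. This gives a one-page proof that relies on no concentration inequality. It applies to the same estimator, and it lowers the admissible temperature by a factor of at least four. We also show that comparison with a data-dependent oracle costs an additional term, for which the proof gives a constant that cannot be improved in general.
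\end{abstract}

\section{Introduction}

The Gaussian Mean Model (GMM) consists of a single observation $Y\sim\cN(\mu,\sigma^2I_n)$, from which $\mu\in\R^n$ is to be estimated at a known noise level $\sigma>0$. Model selection aggregation \cite{Nem00} asks for a combination of candidates $\hat\mu_1,\dots,\hat\mu_M$ whose loss exceeds that of the best candidate by a small additive term only. Such a guarantee is called a \emph{sharp oracle inequality}.

For deterministic candidates, $Q$-aggregation achieves this with high probability \cite{Rig12,DRZ12}; see \cite{MVZ23} for localized bounds. Affine candidates $\hat\mu_j=A_jY+b_j$ are harder to handle because they depend on the noise. Bounds in expectation were obtained with exponential weights by Leung and Barron \cite{LB06} for projections and by Dalalyan and Salmon \cite{DS12} for wider families. Dai, Rigollet, Xia and Zhang \cite[Theorem~1]{DRXZ14} then treated deviations. For positive semidefinite $A_j$, a prior $\pi$ and a large enough temperature $\lambda$, they showed that the $Q$-aggregate with a Kullback--Leibler penalty satisfies, for each $j$,
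\begin{equation}\label{eq:intro}
\|\hat\mu^Q-\mu\|^2\le\|\hat\mu_j-\mu\|^2+4\sigma^2\tr(A_j)+\lambda\log\Big(\frac1{\pi_j\delta}\Big)
\end{equation}
with probability at least $1-\delta$, together with the corresponding bound in expectation.

The difficulty is to control $\langle\xi,D\rangle$, where $\xi=Y-\mu$ and $D=B\xi+v$ is the difference of two candidates. In \cite{DRXZ14} the relevant exponent is expanded into a linear and a quadratic form in $\xi$. These are handled by two applications of the Cauchy--Schwarz inequality, a singular value decomposition and the weighted $\chi^2$ bound of \cite{LM00}. Bellec \cite{Bel18} gave a streamlined analysis of a related estimator, which removes the trace term and allows general matrices. It also passes through a Gaussian chaos of order two and, as noted in \cite[Section~5]{Bel18}, it does not cover the Kullback--Leibler penalty. The same expansion appears in the work of Montuelle and Le Pennec \cite{MLP18} on exponential weights under sub-Gaussian noise, and in that of Bellec and Yang \cite{BY19} on ordered smoothers. Convex and linear aggregation of affine estimators are studied in \cite{Pen26}.

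Our proof does not expand $D$. If $\phi$ is the density of $\xi$ and $I_n-tB$ is invertible, then
\begin{equation}\label{eq:idea}
\E\exp\Big(\frac{t}{\sigma^2}\langle\xi,D\rangle-\frac{t^2}{2\sigma^2}\|D\|^2\Big)
=\E\,\frac{\phi(\xi-tD)}{\phi(\xi)}=\frac1{|\det(I_n-tB)|}\,.
\end{equation}
The vector $v$, which carries the unknown mean and the intercepts, drops out by translation invariance of Lebesgue measure. This identity and a two-line bound on the determinant replace all the estimates of \cite{DRXZ14} listed above.

Identity \eqref{eq:idea} is classical. It is the finite-dimensional affine case of the transformation formula for Gaussian measures of Cameron and Martin \cite{CM49} and Ramer \cite{Ram74}. Our contribution is its use in this problem, which we have not seen before. The other two steps of the proof are known. One is the first-order optimality condition for $Q$, used in \cite{DRZ12,DRXZ14} and, most directly, in \cite[Proposition~3.2]{Bel18}. We write it as the derivative of a quadratic polynomial in one variable. The other is the usual PAC-Bayesian application of Jensen's inequality \cite{Cat04}, which we use as in \cite{DRXZ14}.

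Section~\ref{sec:sharp} states the oracle inequalities and compares them with the original ones. Section~\ref{sec:random} shows what changes when the index $j$ in \eqref{eq:intro} depends on the data. Complete proofs are in Appendix~\ref{app:proofs}, where Lemma~\ref{lem:cv} and Section~\ref{app:main} form the entire proof of the main theorem.

\medskip
\noindent{\sc Notation:} We write $[M]=\{1,\dots,M\}$, $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\op$ for the operator norm and $\tr$ for the trace. The simplex of probability vectors on $[M]$ is $\Lambda_M$, with vertices $e_1,\dots,e_M$. The Kullback--Leibler divergence $\cK(\theta,\pi)=\sum_{k:\theta_k>0}\theta_k\log(\theta_k/\pi_k)$ takes values in $[0,\infty]$ and is convex in $\theta$. We set $1/0=\infty$.

\section{Aggregation of affine estimators}

Throughout, the observation is
\begin{equation}\label{eq:gmm}
Y=\mu+\xi\,,\qquad \xi\sim\cN(0,\sigma^2I_n)\,,
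\end{equation}
and the candidates are $\hat\mu_j=A_jY+b_j$, $j\in[M]$, with deterministic $A_j$ and $b_j$. The vectors $b_j\in\R^n$ are arbitrary, and the matrices satisfy the assumption of \cite{DRXZ14}.

\begin{condition}\label{cond}
The matrices $A_1,\dots,A_M$ are symmetric and positive semidefinite, and $V=\max_j\|A_j\|_\op$.
\end{condition}

\subsection{Sharp oracle inequalities using a change of variables}\label{sec:sharp}

Fix a prior $\pi\in\Lambda_M$ and parameters $\nu\in(0,1)$ and $\lambda>0$. Put $\mu_\theta=\sum_k\theta_k\hat\mu_k$ and $C_k=4\sigma^2\tr(A_k)$. The criterion of \cite{DRXZ14} is
\begin{equation}\label{eq:Q}
Q(\theta)=\nu\sum_{k=1}^M\theta_k\|Y-\hat\mu_k\|^2+(1-\nu)\|Y-\mu_\theta\|^2+\sum_{k=1}^M\theta_kC_k+\lambda\cK(\theta,\pi)\,.
\end{equation}
It is continuous and strictly convex on the face of $\Lambda_M$ where it is finite. It therefore has a unique minimizer $\hat\theta\in\Lambda_M$, which depends continuously on $Y$. The \emph{$Q$-aggregate} is $\hat\mu^Q=\mu_{\hat\theta}$.

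\begin{theorem}\label{thm:main}
In the model \eqref{eq:gmm}, assume Condition~\ref{cond} and let
\[
\lambda\ge\lambda_0:=\frac{2\sigma^2}{\min\big(\nu,\,1-\nu,\,(2V)^{-1}\big)}\,.
\]
Then the following hold for every $\delta\in(0,1)$.
\begin{itemize}
\item[(i)] For any $j\in[M]$, with probability at least $1-\delta$,
\[
\|\hat\mu^Q-\mu\|^2\le\|\hat\mu_j-\mu\|^2+C_j+\lambda\log\frac1{\pi_j}+\lambda_0\log\frac1\delta\,.
\]
\item[(ii)] In expectation,
\[
\E\|\hat\mu^Q-\mu\|^2\le\min_{j\in[M]}\Big\{\E\|\hat\mu_j-\mu\|^2+C_j+\lambda\log\frac1{\pi_j}\Big\}\,.
\]
\item[(iii)] With probability at least $1-\delta$,
\[
\|\hat\mu^Q-\mu\|^2\le\min_{j\in[M]}\Big\{\|\hat\mu_j-\mu\|^2+C_j+(\lambda+\lambda_0)\log\frac1{\pi_j}\Big\}+\lambda_0\log\frac1\delta\,.
\]
\end{itemize}
\end{theorem}

Theorem~1 of \cite{DRXZ14} assumes $\lambda\ge8\sigma^2/\min(\nu,1-\nu,(\frac52V)^{-1})$, which implies $\lambda\ge4\lambda_0$. Its deviation bound \eqref{eq:intro} thus follows from (i), and its bound in expectation is (ii). For orthogonal projections and $\nu=1/2$, the setting of sparsity pattern aggregation, the required temperature drops from $20\sigma^2$ to $4\sigma^2$.

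\subsection{Data-dependent oracles}\label{sec:random}

The wording of the original deviation bound needs a comment. It begins by fixing any $j\in[M]$, as in (i), but its display also carries a minimum over $j$. The proof in \cite{DRXZ14} works on an event that depends on $j$, and the applications use a deterministic $j$. What is established and used there is therefore \eqref{eq:intro} for each fixed $j$.

Since the losses $\|\hat\mu_j-\mu\|^2$ are random, requiring \eqref{eq:intro} for all $j$ on a single event of probability $1-\delta$ would be a stronger claim. That claim is false, and (iii) is its correct form.

\begin{theorem}\label{thm:lower}
Let $\sigma=1$ and $\nu=1/2$, and fix $\lambda\ge4$. For each even $M\ge4$ there exist a dimension $n$, a mean $\mu\in\R^n$ and $M$ affine estimators satisfying Condition~\ref{cond} with $V=1$ and $\max_jC_j=4$, such that the $Q$-aggregate with uniform prior satisfies
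\[
\frac{\|\hat\mu^Q-\mu\|^2-\min_{j\in[M]}\|\hat\mu_j-\mu\|^2}{\log M}\longrightarrow\lambda+4
\]
in probability as $M\to\infty$.
\end{theorem}

Here $\lambda_0=4$, so the coefficient $\lambda+\lambda_0$ in (iii) is attained. In particular, for every fixed $\delta$, the probability that \eqref{eq:intro} holds for all $j$ at once tends to zero, including at the temperatures $\lambda\ge20$ of \cite{DRXZ14}. Only a constant is at stake. When $\lambda\ge4\lambda_0$, part (iii) gives the simultaneous bound with $\frac54\lambda\log(1/\pi_j)$ in place of $\lambda\log(1/\pi_j)$. It also gives \eqref{eq:intro} unchanged, simultaneously for all $j$ with $\pi_j\ge\delta^3$.

\appendix
\section{Proofs of the main theorems}\label{app:proofs}

The distribution of the noise enters the proof of Theorem~\ref{thm:main} through one lemma.

\begin{lemma}\label{lem:cv}
Let $A,A'$ be symmetric positive semidefinite $n\times n$ matrices, let $v\in\R^n$, and let $t>0$ satisfy $t\|A\|_\op\le1/2$. Then $D=(A-A')\xi+v$ satisfies
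\[
\E\exp\Big(\frac{t}{2\sigma^2}\big(2\langle\xi,D\rangle-t\|D\|^2\big)\Big)=\frac1{\det(I_n-tA+tA')}\le e^{2t\tr(A)}\,.
\]
\end{lemma}

\begin{proof}
Let $u_1,\dots,u_n$ be an orthonormal eigenbasis of $G=I_n-tA+tA'$. Since $1-x\ge e^{-2x}$ on $[0,1/2]$, the eigenvalues of $G$ satisfy
\[
u_i^\top Gu_i\ge1-t\,u_i^\top Au_i\ge\exp(-2t\,u_i^\top Au_i)\,.
\]
Taking the product gives $\det G\ge e^{-2t\tr(A)}>0$. With $\phi(x)\propto e^{-\|x\|^2/(2\sigma^2)}$ the density of $\xi$, the expectation in the lemma equals
\[
\E\,\frac{\phi(\xi-tD)}{\phi(\xi)}=\int_{\R^n}\phi(Gx-tv)\,dx=\frac1{\det G}\,.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Put $t=2\sigma^2/\lambda_0=\min(\nu,1-\nu,(2V)^{-1})$, and let $P(\theta)=\sum_k\theta_kC_k+\lambda\cK(\theta,\pi)$ be the penalty in \eqref{eq:Q}. Indices with $\pi_j=0$ give infinite bounds, so fix $j$ with $\pi_j>0$. Then $P(e_j)=C_j+\lambda\log(1/\pi_j)$. We shall show that
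\begin{equation}\label{eq:goal}
\E\,e^{Z_j/\lambda_0}\le1\,,\qquad\text{where}\quad Z_j=\|\hat\mu^Q-\mu\|^2-\|\hat\mu_j-\mu\|^2-P(e_j)\,.
\end{equation}
This suffices. Markov's inequality gives (i), and Jensen's inequality gives $\E Z_j\le0$, hence (ii). Part (iii) follows from (i) at the levels $\pi_j\delta$ by a union bound.

Center the candidates at $\hat\mu_j$ by setting
\[
D_k=\hat\mu_k-\hat\mu_j\,,\qquad
\bar D=\sum_k\hat\theta_kD_k=\hat\mu^Q-\hat\mu_j\,,\qquad
W=\sum_k\hat\theta_k\|D_k\|^2\ge\|\bar D\|^2\,.
\]
For $s\in[0,1]$, expanding the squares and using the convexity of $P$ shows that $Q(s\hat\theta+(1-s)e_j)$ is at most
\[
q(s)=\|Y-\hat\mu_j\|^2-2s\langle Y-\hat\mu_j,\bar D\rangle+s\nu W+s^2(1-\nu)\|\bar D\|^2+sP(\hat\theta)+(1-s)P(e_j)\,,
\]
with equality at $s=1$. As $\hat\theta$ minimizes $Q$, we have $q(s)\ge q(1)$ on $[0,1]$, and so
\[
0\ge q'(1)=-2\langle Y-\hat\mu_j,\bar D\rangle+\nu W+2(1-\nu)\|\bar D\|^2+P(\hat\theta)-P(e_j)\,.
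\]
Subtract $q'(1)$ from $Z_j=\|\bar D\|^2-2\langle\mu-\hat\mu_j,\bar D\rangle-P(e_j)$ and use $t\le\min(\nu,1-\nu)$:
\begin{equation}\label{eq:basic}
\begin{aligned}
Z_j&\le2\langle\xi,\bar D\rangle-\nu\big(W-\|\bar D\|^2\big)-(1-\nu)\|\bar D\|^2-P(\hat\theta)\\
&\le2\langle\xi,\bar D\rangle-tW-P(\hat\theta)\,.
\end{aligned}
\end{equation}

Now let $L_k=\exp\big\{(2\langle\xi,D_k\rangle-t\|D_k\|^2-C_k)/\lambda_0\big\}$. Since $\lambda\ge\lambda_0$ and $\cK\ge0$, inequality \eqref{eq:basic} and the concavity of the logarithm give
\[
\frac{Z_j}{\lambda_0}\le\sum_{k:\hat\theta_k>0}\hat\theta_k\log\frac{\pi_kL_k}{\hat\theta_k}\le\log\sum_{k=1}^M\pi_kL_k\,.
\]
Each $D_k$ is $(A_k-A_j)\xi$ plus a deterministic vector. Moreover $tV\le1/2$, $1/\lambda_0=t/(2\sigma^2)$ and $C_k/\lambda_0=2t\tr(A_k)$. Lemma~\ref{lem:cv} therefore says that $\E L_k\le1$ for every $k$, which proves \eqref{eq:goal}.\qed

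\subsection{Proof of Theorem~\ref{thm:lower}}

The upper bound on the limit follows from Theorem~\ref{thm:main}(iii), so only a lower bound is needed. We build a family in which the aggregate puts almost all its weight on the zero estimator, although another candidate has a much smaller loss.

Let $M=2m$, $n=m+1$ and $s=\sqrt{2\log m}$. Index the coordinates of $\R^n$ by $0,\dots,m$, with canonical basis $u_0,\dots,u_m$. Set
\[
\mu=\gamma u_0+\beta\sum_{k=1}^mu_k\,,\qquad 2\beta=\lambda s\,,\qquad 2\gamma=\Big(\frac{5\lambda}2+6\Big)s^2-s\,.
\]
Take $\hat\mu_k=0$ for $k>m$. For $k\in[m]$, put $x_k=\xi_k-s$ and take
\[
\hat\mu_k=u_0+(Y_k-\beta-3s)u_k=u_0+(x_k-2s)u_k\,,
\]
so that $A_k=u_ku_k^\top$ and $C_k=4$. We use the standard fact that $\max_{k\in[m]}\xi_k/s$ and $\max_{k\in[m]}|\xi_k|/s$ both tend to $1$ in probability.

\medskip
\noindent{\sc The best candidate.} If $k$ maximizes $\xi_k$ over $[m]$, then $x_k=o_\p(s)$, and
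\begin{equation}\label{eq:best}
\|\hat\mu_k-\mu\|^2-\|\mu\|^2=1+(x_k-2s)^2-2\gamma-2\beta(x_k-2s)=-(\lambda+4)\frac{s^2}2+o_\p(s^2)\,.
\end{equation}

\noindent{\sc The aggregate.} Write
\[
Q(\theta)=\|Y\|^2-\sum_k\theta_kh_k+\tfrac12\|\mu_\theta\|^2+\lambda\cK(\theta,\pi)\,,\qquad
h_k=2\langle Y,\hat\mu_k\rangle-\tfrac12\|\hat\mu_k\|^2-C_k\,.
\]
For $k>m$ we have $h_k=0$. For $k\in[m]$, substituting $Y_0=\gamma+\xi_0$ and $Y_k=\beta+s+x_k$ gives
\[
h_k+s=\lambda\Big(sx_k+\frac{s^2}2\Big)+\frac32x_k^2+2\xi_0-\frac92\,.
\]
The variable $x_k$ is independent of $\xi_0$ and has density $e^{-sx-s^2/2}$ with respect to $\cN(0,1)$. Hence, as $\lambda\ge4$,
\[
\E\,e^{(h_k+s)/\lambda}=\Big(1-\frac3\lambda\Big)^{-1/2}\exp\Big(\frac2{\lambda^2}-\frac9{2\lambda}\Big)\le2\,,\qquad k\in[m]\,.
\]
At the uniform distribution on $\{m+1,\dots,2m\}$, the criterion equals $\|Y\|^2+\lambda\log2$. The minimizer therefore satisfies
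\[
0\le\lambda\log2+\sum_k\hat\theta_kh_k-\lambda\cK(\hat\theta,\pi)\,.
\]
Let $p=\sum_{k=1}^m\hat\theta_k$. Adding $sp$ to both sides and using the concavity of the logarithm as before, we obtain
\[
\frac{sp}\lambda\le\log2+\log\Big(\frac12+\frac1{2m}\sum_{k=1}^me^{(h_k+s)/\lambda}\Big)\,.
\]
Thus $\E\,e^{sp/\lambda}\le3$, and $p\to0$ in probability. Since $\max_k|\langle\mu,\hat\mu_k\rangle|=O_\p(s^2)$, it follows that
\[
\|\hat\mu^Q-\mu\|^2-\|\mu\|^2\ge-2\langle\mu,\hat\mu^Q\rangle\ge-2p\max_k|\langle\mu,\hat\mu_k\rangle|=o_\p(s^2)\,.
\]
Subtracting \eqref{eq:best} and recalling that $s^2/2=\log(M/2)$ gives the lower bound.\qed

\end{document}
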